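# A Short Proof of the Percentile Theorem for Limiting Average Markov Control Problems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Definitions

A controller of a Markov Decision Process (MDP) may care less about the mean of the long-run average reward than about its chance of reaching a given target. Filar, Krass and Ross [8], [9] solved this problem for finite MDPs. They showed that the best chance is attained by a pure policy, that it equals the value of an auxiliary MDP with 0-1 rewards, and that the best target for a given chance is one of finitely many linear programming values. We give a short proof of these results, Theorems 4 and 5 of [8], using only elementary facts about finite Markov chains and martingales.

The proof in [8] rests on the decomposition theory of Ross and Varadarajan [14]. Later treatments [3], [13] follow the same plan in the language of end components [5]. The plan combines four results:

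1. Under every policy the process is eventually confined to one strongly communicating class.
2. On that event the average reward is at most the value of the class.
3. Some pure policy attains this value from every state of the class.
4. Some pure policy is optimal for reaching the classes of high value.

There is also a second route. Brázdil, Brožek and Etessami [4] obtain pure optimal policies for a strict target from Gimbert's theorem on prefix-independent submixing payoffs [10]. Most of the work then lies in that general theorem, which does not itself identify the value.

Our proof starts from the finite set of pure policies. We choose one that maximizes the *sum, over initial states, of the probabilities of meeting the target*. One identity, (3.3) below, describes the effect of altering this policy on a set of states. Applied to a recurrent class and to a single state, it shows that the policy's own success probability bounds that of every other policy. Result 1 is never needed. Result 2 is replaced by a statement about frequencies that does not involve the classes. Results 3 and 4 become consequences, and no existence theorem for optimal policies is assumed.

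The ingredients have a long history. Lemma 1 is the familiar balance property of empirical frequencies (see [1], [12]). Lemma 2 is a form of the fact that extreme frequency vectors come from pure policies (see [1], [6]). Changing one action is the policy improvement idea of Howard [11], developed for reachability games in [2], and the supermartingale bound is the verification principle of Dubins and Savage [7]. The contribution here is to apply the exchange argument directly to the percentile criterion, which makes the rest of the theory unnecessary. We have not seen the theorem proved in this way.

An MDP $\Gamma$ consists of a finite state space $S$, finite nonempty action sets $A(s)$, rewards $r(s,a)$ and transition probabilities $p_{sat}$. A *policy* may randomize and may use the whole history. It is *stationary* if it applies one fixed rule to the current state, and *pure* if it is stationary and does not randomize. We write $P_u^s$ and $E_u^s$ for probability and expectation under the policy $u$ with initial state $s$. With $X_n$ and $A_n$ the state and action at time $n\ge1$, put

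$$R:=\liminf_{N\to\infty}\frac1N\sum_{n=1}^N r(X_n,A_n).$$

A policy is *optimal in* $\Gamma$ if it maximizes $E_u^sR$ for every $s$. Deleting finitely many initial stages of a path does not change $R$.

## 2. Problems Concerning Target Levels and Percentiles

Fix an initial state $s_1$. A target $k\in\mathbb R$ is *$\alpha$-achievable* if some policy $u$ satisfies

$$P_u^{s_1}(R\ge k)\ge\alpha. \tag{2.1}$$

The following questions are posed in [8].

**Problem 1.** Decide whether a given $k$ is $\alpha$-achievable.

**Problem 2.** For given $\alpha$, determine the supremum $k_\alpha$ of the $\alpha$-achievable targets.

**Problem 3.** For given $k$, determine the supremum $\alpha_k$ of those $\alpha\in[0,1]$ for which $k$ is $\alpha$-achievable.

**Remark 1** Every target is $0$-achievable, so in Problem 2 we take $\alpha\in(0,1]$.

## 3. Preliminaries

Let $Z$ be the compact convex set of probability vectors $z=(z_{sa})$ on state-action pairs that satisfy

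$$\sum_a z_{ta}=\sum_{s,a}z_{sa}\,p_{sat},\qquad t\in S. \tag{3.1}$$

Write $r\cdot z:=\sum_{s,a}r(s,a)z_{sa}$, and let $S(z)$ be the set of states to which $z$ gives positive mass.

Under a stationary policy $f$ the states form a finite Markov chain, which almost surely enters a recurrent class. Each such class $D$ carries a stationary state-action distribution $z^{f,D}\in Z$. Almost every path that enters $D$ has $R=r\cdot z^{f,D}$, and we call this number the *mean* of $D$ under $f$.

**Lemma 1** *Under any policy and initial state, almost every path admits a $z\in Z$ such that $r\cdot z\ge R$ and the path visits every state of $S(z)$.*

*Proof*: Let $z^N$ be the empirical distribution of the first $N$ state-action pairs. For $z=z^N$, the two sides of (3.1) differ by at most $(|M_N|+1)/N$, where

$$M_N:=\sum_{n=1}^N\big(1\{X_{n+1}=t\}-p_{X_nA_nt}\big).$$

The summands are martingale differences bounded by $1$, so $EM_N^2\le N$. Hence $\sum_\ell (M_{\ell^2}/\ell^2)^2$ has finite expectation, and $M_{\ell^2}/\ell^2\to0$ almost surely, for each $t$. Any limit point $z$ of $(z^{\ell^2})$ therefore lies in $Z$. It gives mass only to visited states, and $r\cdot z\ge\liminf_N r\cdot z^N=R$.

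□

**Lemma 2** *For every $z\in Z$, some pure policy has a recurrent class contained in $S(z)$ whose mean is at least $r\cdot z$.*

*Proof*: Let $y$ maximize $r\cdot y$ on the compact set $Z':=\{y\in Z:S(y)\subseteq S(z)\}$. Choose a pure $f$ with $y_{s,f(s)}>0$ for all $s\in S(y)$. By (3.1), the set $S(y)$ is closed under $f$, so it contains a recurrent class $D$. The vector $z^{f,D}$ vanishes wherever $y$ does, so $y+\varepsilon(y-z^{f,D})\in Z'$ for small $\varepsilon>0$. Maximality gives $r\cdot z^{f,D}\ge r\cdot y\ge r\cdot z$.

□

Now fix a target $k$, and for each pure policy $f$ put $V_f(s):=P_f^s(R\ge k)$. **Choose a pure policy $g$ that maximizes $\sum_{s}V_g(s)$, and write $V:=V_g$.**

**Lemma 3** *(a) If $D$ is a recurrent class of a pure policy and has mean at least $k$, then $V=1$ on $D$.*

*(b) For all $s\in S$ and $a\in A(s)$,*

$$\sum_t p_{sat}V(t)\le V(s). \tag{3.2}$$

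*Proof*: Let $f$ be a pure policy that agrees with $g$ outside a set $D$, and put $\Delta:=V_f-V$. The choice of $g$ gives $\sum_t\Delta(t)\le0$. Let $\tau:=\inf\{n\ge1:X_n\in D\}$. The two policies generate the same process until $\tau$, and forever if $\tau=\infty$. Since $R$ ignores initial stages, the strong Markov property gives

$$\Delta(t)=E_g^t\big[\Delta(X_\tau);\ \tau<\infty\big],\qquad t\in S. \tag{3.3}$$

(a) On $D$, let $f$ follow the given pure policy. Then $\Delta=1-V\ge0$ on $D$, so $\Delta\ge0$ everywhere by (3.3). As its sum is nonpositive, $\Delta=0$.

(b) Take $D=\{s\}$ and $f(s)=a$. Then (3.3) reads $\Delta(t)=q_t\Delta(s)$, with $0\le q_t\le1$ and $q_s=1$. Summing over $t$ shows that $\Delta(s)\le0$, and so $\Delta(t)\ge\Delta(s)$ for all $t$. Conditioning on the first step gives $V_f(s)=\sum_tp_{sat}V_f(t)$. Therefore

$$\sum_tp_{sat}V(t)=V_f(s)-\sum_tp_{sat}\Delta(t)\le V_f(s)-\Delta(s)=V(s).$$

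□

## 4. Basic Results

The lemmas show at once that $g$ is best among all policies.

**Theorem 1** *For every policy $u$ and every state $s$, we have $P_u^s(R\ge k)\le V(s)=P_g^s(R\ge k)$.*

*Proof*: Let $W:=\{s:V(s)=1\}$. By (3.2), $V(X_n)$ is a nonnegative supermartingale under $u$. Stopping it on entry to $W$ gives

$$P_u^s(\text{visit }W)\le V(s). \tag{4.1}$$

By Lemmas 2 and 3(a),

$$z\in Z,\quad r\cdot z\ge k\quad\Longrightarrow\quad S(z)\cap W\ne\emptyset. \tag{4.2}$$

Hence, by Lemma 1, almost every path with $R\ge k$ visits $W$, and (4.1) applies.

□

It remains to express $V$ in the terms used in [8]. The *strongly communicating classes* $C_1,\dots,C_m$ are the maximal sets, under inclusion, among the recurrent classes of stationary policies [14]. They are disjoint. Indeed, if two recurrent classes meet, their union is a recurrent class of the policy that averages the two rules on the intersection and otherwise keeps each rule on its own class.

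Let $\Gamma(i)$ be the MDP on $C_i$ that retains the actions which cannot lead out of $C_i$. Let $v_i$ be the maximum of $r\cdot z$ over those $z\in Z$ carried by the state-action pairs of $\Gamma(i)$. This is the program $LP(i)$ of [8]. If $D\subseteq C_i$ is a recurrent class of a stationary policy $f$, then $z^{f,D}$ is feasible for $LP(i)$, so the mean of $D$ is at most $v_i$. Put

$$I_k:=\{i:v_i\ge k\},\qquad G:=\bigcup_{i\in I_k}C_i .$$

We claim that

$$G\subseteq W. \tag{4.3}$$

For $i\in I_k$, applying (4.2) to a solution of $LP(i)$ shows that $C_i$ meets $W$. A stationary policy having $C_i$ as a recurrent class therefore visits $W$ almost surely from each $s\in C_i$, and (4.1) gives $V(s)=1$.

This settles the *communicating* case, in which each state can be reached from every other.

**Corollary 1** *(Theorem 3 of [8].) In a communicating MDP, every policy has $R\le v_1$ almost surely, and some pure policy has $R=v_1$ almost surely from every state.*

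*Proof*: Choosing actions uniformly at random gives an irreducible chain, so $C_1=S$ and $v_1=\max_{z\in Z}r\cdot z$. Lemma 1 gives the bound, and (4.3) with $k=v_1$ gives the policy.

□

Each $\Gamma(i)$ is communicating. By Corollary 1 it has a pure optimal policy, and every such policy earns $R=v_i$ almost surely from each state of $C_i$. Fix any one of them, $g_i^*$.

Let $\Gamma_k$ be the MDP obtained from $\Gamma$ by paying $1$ in the states of $G$ and $0$ elsewhere. Let $\phi^k(u,s)$ denote the expected limiting average reward in $\Gamma_k$. Call a stationary policy *conforming* if it agrees with $g_i^*$ on $C_i$ for every $i\in I_k$.

**Theorem 2** *(Theorem 4 of [8].) The MDP $\Gamma_k$ has a pure conforming optimal policy. Every conforming optimal policy $g^*$ of $\Gamma_k$ satisfies*

$$\max_uP_u^s(R\ge k)=P_{g^*}^s(R\ge k)=\phi^k(g^*,s),\qquad s\in S. \tag{4.4}$$

*Thus $k$ is $\alpha$-achievable if and only if $\phi^k(g^*,s_1)\ge\alpha$, and in that case $g^*$ satisfies (2.1).*

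*Proof*: By (4.3) and (4.1), every policy $u$ satisfies

$$\phi^k(u,s)\le P_u^s(\text{visit }G)\le V(s). \tag{4.5}$$

A conforming policy $f$ that enters $C_i\subseteq G$ stays there and earns $R=v_i\ge k$. Together with Theorem 1 this gives

$$\phi^k(f,s)=P_f^s(\text{visit }G)\le P_f^s(R\ge k)\le V(s). \tag{4.6}$$

Now let $f$ be the pure conforming policy that equals $g$ outside $G$. A recurrent class of $g$ with mean at least $k$ lies in some $C_i$, and then $v_i\ge k$, so it lies in $G$. Hence

$$\phi^k(f,s)=P_f^s(\text{visit }G)=P_g^s(\text{visit }G)\ge V(s).$$

By (4.5), $f$ is optimal in $\Gamma_k$ and the optimal value is $V$. For any conforming optimal policy the two ends of (4.6) are therefore equal, which with Theorem 1 proves (4.4).

□

We turn to Problems 2 and 3. Number the classes so that $v_1\ge\dots\ge v_m$. Let $\Gamma^{(j)}$ be the MDP that pays $1$ on $C_1\cup\dots\cup C_j$ and $0$ elsewhere. For the target $1$ it is its own auxiliary MDP, and the $g_i^*$ remain optimal within the classes because its rewards are constant on each. By Theorem 2, it has a pure optimal policy that agrees with $g_i^*$ on $C_i$ for all $i\le j$.

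Let $h_j$ be any such policy. Its chain ends in a recurrent class, which lies in exactly one $C_i$. The optimal value of $\Gamma^{(j)}$ at $s_1$ is therefore

$$\beta_j:=\sum_{i=1}^jP_{h_j}^{s_1}(X_n\in C_i\text{ for all large }n). \tag{4.7}$$

This is the quantity written $\phi^j(g_j^*,s_1)$ in [8]. Set $\beta_0:=0$. Since the rewards increase with $j$, we have $\beta_0\le\beta_1\le\dots\le\beta_m=1$.

**Theorem 3** *(Theorem 5 of [8].) For every $\alpha\in(0,1]$,*

$$k_\alpha=\max\{v_j:\beta_j\ge\alpha,\ 1\le j\le m\}, \tag{4.8}$$

*and one of the pure policies $h_j$ achieves this target at percentile $\alpha$.*

*Proof*: Given $k$, let $j(k):=|I_k|$. If $j(k)\ge1$, then $\Gamma_k=\Gamma^{(j(k))}$. Otherwise all rewards of $\Gamma_k$ vanish. So Theorem 2 gives

$$\max_uP_u^{s_1}(R\ge k)=\beta_{j(k)}, \tag{4.9}$$

with the maximum attained by $h_{j(k)}$ when $j(k)\ge1$. As the $\beta_j$ are nondecreasing, $k$ is $\alpha$-achievable exactly when $\beta_j\ge\alpha$ for some $j$ with $v_j\ge k$. This says that $k$ is at most the right side of (4.8).

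□

**Corollary 2** *(Corollaries 3 and 4 of [8].) Both $k_\alpha$ and $\alpha_k$ are nonincreasing step functions. With $v_0:=+\infty$ and $v_{m+1}:=-\infty$,*

$$k_\alpha=v_j\quad\text{for }\beta_{j-1}<\alpha\le\beta_j,\qquad\qquad \alpha_k=\beta_j\quad\text{for }v_{j+1}<k\le v_j .$$

*Proof*: The two formulas restate (4.8) and (4.9).

□

**Remark 2** We have corrected two misprints in [8]. The criterion in its Theorem 4 is printed with $\phi$, although its proof concerns $\phi^k$. The interval in its Corollary 4 is printed as closed, although the left endpoint must in general be omitted.

**Remark 3** The maximization that defines $g$ is needed only for the proof. For computation one can still proceed as in [8]: solve the programs $LP(i)$, find a pure optimal policy of $\Gamma_k$, and replace it on $G$ by the policies $g_i^*$. The replacement leaves the probability of visiting $G$ unchanged, so by (4.5) and (4.6) it preserves optimality, and Theorem 2 applies.

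## References

[1] E. Altman and A. Shwartz, *Markov Decision Problems and State-Action Frequencies*, SIAM J. Control and Optimization, **29** (1991), pp. 786–809.

[2] D. Auger, X. Badin de Montjoye and Y. Strozecki, *A Generic Strategy Improvement Method for Simple Stochastic Games*, arXiv:2102.04922, 2021.

[3] T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt and A. Kučera, *Markov Decision Processes with Multiple Long-Run Average Objectives*, Logical Methods in Computer Science, **10** (2014); arXiv:1104.3489.

[4] T. Brázdil, V. Brožek and K. Etessami, *One-Counter Stochastic Games*, Proc. FSTTCS, 2010; arXiv:1009.5636.

[5] L. de Alfaro, *Formal Verification of Probabilistic Systems*, Ph.D. thesis, Stanford University, 1997.

[6] C. Derman, *Finite State Markovian Decision Processes*, Academic Press, New York, 1970.

[7] L. E. Dubins and L. J. Savage, *How to Gamble If You Must*, McGraw-Hill, New York, 1965.

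[8] J. A. Filar, D. Krass and K. W. Ross, *Percentile Objective Criteria in Limiting Average Markov Control Problems*, Proc. 28th IEEE Conference on Decision and Control, Tampa, 1989.

[9] J. A. Filar, D. Krass and K. W. Ross, *Percentile Performance Criteria for Limiting Average Markov Decision Processes*, IEEE Trans. Automatic Control, **40** (1995), pp. 2–10.

[10] H. Gimbert, *Pure Stationary Optimal Strategies in Markov Decision Processes*, Proc. STACS, 2007.

[11] R. A. Howard, *Dynamic Programming and Markov Processes*, MIT Press, Cambridge, 1960.

[12] S. Mannor and J. N. Tsitsiklis, *On the Empirical State-Action Frequencies in Markov Decision Processes Under General Policies*, Mathematics of Operations Research, **30** (2005), pp. 545–561.

[13] M. Randour, J.-F. Raskin and O. Sankur, *Percentile Queries in Multi-Dimensional Markov Decision Processes*, Proc. CAV, LNCS 9206, 2015, pp. 123–139; arXiv:1410.4801.

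[14] K. W. Ross and R. Varadarajan, *Multichain Markov Decision Processes with a Sample Path Constraint: A Decomposition Approach*, Mathematics of Operations Research, **16** (1991), pp. 195–207.
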